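\documentclass[a4paper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}

\title{Limits of Batch Gradients as a Signal for Early Stopping\\ in Gaussian Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient disparity, the distance between the gradients of two training mini-batches, has been proposed as an early stopping signal that needs no validation set. We determine, up to a universal constant, how well any signal of this kind can do in Gaussian least squares. There are $d$ features, whose covariance given the label has unknown rank and nonzero eigenvalues in $[1/\kappa,1]$. Full-batch gradient descent runs on $n$ samples for a fixed time of at least $\kappa\ln\kappa$, and both $d$ and $n/d$ are large. A stopping rule sees the whole run, including every per-sample loss, and may request $d^{1-\eps}$ mini-batch gradients along it. We prove that the best worst-case ratio between its excess test loss and that of the best iterate is $\Theta(1+\eps^2\kappa)$, up to an additive $o(d/n)$. Two batches already achieve $O(\kappa)$, so using $d^{0.99}$ of them gains only a constant factor. In contrast, the gradient of one sufficiently large held-out batch brings the ratio down to one. The lower bound comes from two families of distributions that exchange the spectra of signal and noise, and that generate statistically indistinguishable runs.
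\end{abstract}

\section{Introduction}

Early stopping usually relies on a validation set, whose samples are then lost for training. When data is scarce, one would rather read the stopping time from the training run itself. Mini-batch gradients are the natural place to look, because they are cheap and because their disagreement reflects the noise that the model is about to fit.

Let $S_1$ and $S_2$ be two training mini-batches with gradients $g_1$ and $g_2$. Forouzesh and Thiran \cite{FT} bound the penalty that one batch suffers when the update is made on the other in terms of the \emph{gradient disparity} $\mathcal D_{1,2}=\norm{g_1-g_2}$, and they propose to stop when it rises. Two empirical findings support their proposal: averaging over $s=5$ batches is enough, and the disparity between training batches is strongly correlated with the disparity between a training batch and a validation batch. How much could be gained from more batches, or from a better function of their gradients? And can training batches really replace a held-out one?

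We answer both questions, in the worst case, for full-batch gradient descent on Gaussian least squares with dimension $d$, sample size $n\gg d$ and condition number $\kappa$. We give the stopping rule all iterates, predictions and labels, unlimited computation, and $s$ batch gradients of its choice. We measure it by its \emph{competitive ratio}, the factor by which its excess test loss can exceed that of the best iterate. Table~\ref{tab:main} gives the results.

\begin{table}[h]
\centering
\caption{Optimal competitive ratio in the setting of Section~\ref{sec:setting}. The lower bounds assume a training time $\gamma T\ge\kappa\ln\kappa$. The held-out batch has size $m_{\rm val}$ with $n/d\ll m_{\rm val}\ll n$.}\label{tab:main}
\vspace{0.5em}
\begin{tabular}{l|c|c}
\toprule
Gradients used & Lower bound & Upper bound\\
\midrule
Two training batches & $\max\{1,\kappa/20\}$ & $7\kappa$\\
$d^{1-\eps}$ training batches & $\max\{1,\eps^2\kappa/20\}$ & $66\max\{1,\eps^2\kappa\}$\\
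One held-out batch & $1$ & $1+o(1)$\\
\bottomrule
\end{tabular}
\end{table}

On the first question, the table supports the choice of a small $s$. A single disparity, used as a penalty on the training loss, is within a constant factor of every rule that uses $d^{0.99}$ batches. On the second question the answer is negative. A ratio that stays bounded as $\kappa$ grows takes $d^{1-O(1/\sqrt\kappa)}$ training batches, but only one held-out batch.

The reason is that the run shows how much energy the labels have at each eigenvalue of the covariance, but not whether this energy is signal or noise. To tell them apart, one has to count eigenvalues. Batch gradients reveal only about $2/\eps$ moments of the spectrum, and many slow directions can be hidden from those moments.

The main results concern full-batch updates. Corollary~\ref{cor:sgd} transfers the lower bound to mini-batch updates with a small learning rate, but only for rules that tolerate a small error in the iterates.

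\section{Related Work}

Several signals based on the agreement of training gradients precede gradient disparity, such as the evidence-based criterion \cite{Mah} and stiffness \cite{Fort}. They are compared empirically in \cite{FT}. More recently, Litman and Guo \cite{LG} express a one-step leave-one-out improvement through the gradient covariance. We know of no lower bound that applies to this whole family.

With free access to the inputs, one can stop almost optimally. Patil, Wu and Tibshirani \cite{PWT} prove that leave-one-out cross-validation is consistent along the least-squares gradient descent path, and that generalized cross-validation is not. Bellec and Tan \cite{BT} obtain a consistent risk estimate from residuals and weights computed from the design matrix. Our upper bound is a variant of Mallows' $C_p$ \cite{Mallows}, and our formula for the test loss is of the familiar bias--variance type, as in \cite{HY}.

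The closest lower bounds for stopping rules are due to Blanchard, Hoffmann and Rei\ss{} \cite{BHR1,BHR2}. They study inverse problems with a known operator. For truncated SVD they show that residual-based stopping must pay an additive term, which is of order $\sqrt d/n$ in our normalization, and that a constant-factor oracle inequality holds up to this term.

The closest techniques are those of Kong and Valiant. Building on \cite{LNW}, they estimate the $j$-th moment of a covariance spectrum from about $d^{1-2/j}$ samples \cite{KV1}. They also show that about $d^{1-\sqrt\delta}$ samples are necessary and sufficient to estimate the unexplained variance of a regression within $O(\delta)$ \cite{KV2}. We use their estimator, and our exponent has the same origin as theirs, namely moment matching with Chebyshev polynomials (see also \cite{WY}). We also borrow Gaussian conditioning from \cite{BM} and the bidiagonalization of Gaussian matrices from \cite{DE}.

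\paragraph{Summary of Comparison to Related Work}
The lower bounds of \cite{KV1,KV2} concern a learner that has fewer than $d$ samples in total. Our rule also watches an adaptive computation on $n\gg d$ samples, with exact arithmetic, and its batch gradients are correlated with that computation. Showing that all of this does not help is the main work below. Compared with \cite{BHR1,BHR2}, the rule may decide in hindsight but does not know the spectrum. Its loss is then an unbounded factor, on the much larger scale $d/n$.

\section{Competitive Ratio}\label{sec:setting}

Let the label $y$ be either standard Gaussian or uniform on $\{-1,1\}$, and let
\[
x=y\mu+\xi\in\mathbb R^d,\qquad \xi\sim\cN(0,\Sigma)\text{ independent of }y .
\]
The first choice is well-specified linear regression with a Gaussian design, and the second is classification of two Gaussian classes. All results hold for both. The class $\cP(d,\kappa)$ consists of the pairs $(\mu,\Sigma)$ such that the nonzero eigenvalues of $\Sigma$ lie in $[1/\kappa,1]$, $\mu$ is in the range of $\Sigma$, and $\norm\mu\le1$. The matrix $\Sigma$ may be singular.

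The loss is $\frac12(\langle w,x\rangle-y)^2$. Let $L(w)$ be its expectation, $L_{S'}(w)$ its average over a set $S'$, and $\cE(w)=L(w)-\min L$ the excess test loss. On a training set $S$ of $n$ i.i.d.\ samples we run
\[
w_0=0,\qquad w_{t+1}=w_t-\gamma\nabla L_S(w_t),\qquad 0\le t<T,
\]
with $0<\gamma\le1/4$. The best iterate has excess loss $\cE^*=\min_{0\le t\le T}\cE(w_t)$.

An \emph{$s$-batch rule} knows $d,n,\kappa,\gamma$ and $T$. It receives all labels $y_i$ and, for all $t\le T$, the iterate $w_t$, the gradient $\nabla L_S(w_t)$ and all predictions $\langle w_t,x_i\rangle$. It then requests $s$ gradients $\nabla L_{S'}(w_t)$, choosing each time $t\le T$ and each batch $S'\subset S$, of any size, adaptively. Finally it outputs $\tau\in\{0,\dots,T\}$, possibly at random. Such a rule can compute gradient disparities (with or without loss re-scaling), variances, inner products and cosine similarities of the requested gradients. Five batches at each iterate amount to $s=5(T+1)$.

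A rule has \emph{competitive ratio} $\rho$ if for every $\delta>0$, once $d$ and $n/d$ are large enough, it satisfies $\cE(w_\tau)\le\rho\,\cE^*+\delta d/n$ with probability at least $1-\delta$ for every $(\mu,\Sigma)\in\cP(d,\kappa)$. The additive term is small compared with $d/n$, the scale of the excess loss of ordinary least squares.

\begin{theorem}\label{thm:lower}
Let $\eps\in(0,1)$, $\eps^2\kappa\ge20$, $\gamma T\ge\kappa\ln\kappa$ and $\delta>0$. There is $C=C(\eps,\kappa,\gamma,T,\delta)$ such that the following holds whenever $d\ge C$ and $n\ge Cd$. For every $s$-batch rule with $s\le d^{1-\eps}$ there is $(\mu,\Sigma)\in\cP(d,\kappa)$ such that, with probability at least $\frac12-\delta$,
\begin{equation}\label{eq:lower}
\cE(w_\tau)\;\ge\;\frac{d}{33\,n}\;\ge\;\frac{\eps^2\kappa}{20}\,\cE^* .
\end{equation}
\end{theorem}

Hence no such rule has a competitive ratio below $\eps^2\kappa/20$. Letting $\eps\to1$ gives the bound $\kappa/20$ for any fixed number of batches. The theorem allows $n$ to be proportional to $d$. In that case the bound covers $n^{1-\eps}$ batch gradients up to a constant factor, and the excess loss in \eqref{eq:lower} is a positive constant. The proof is in Appendix~\ref{app:lower}, and the next section describes the example behind it.

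\section{Exchanging Signal and Noise}\label{sec:example}

Set $q=\lfloor2/\eps\rfloor$, $\theta=1/\kappa$ and $f=q^2/\kappa$. Under the assumptions of Theorem~\ref{thm:lower}, $4/\kappa\le f\le4/(\eps^2\kappa)\le1/5$. We write $|\nu|$ for the total mass of a measure $\nu$.

\begin{lemma}\label{lem:measures}
There are positive measures $\nu_0,\nu_1$ on $[\theta,1]$, supported on a common set of $q+1$ points that contains $\theta$ and $1$, such that
\[
\nu_0\{\theta\}=1,\qquad|\nu_0|\le2,\qquad|\nu_1|\le f,\qquad\int\lambda^j\,d\nu_0=\int\lambda^j\,d\nu_1\quad(1\le j\le q).
\]
\end{lemma}

We define two \emph{worlds} $a\in\{0,1\}$, each a distribution over $\cP(d,\kappa)$. In world $a$ the noise has spectrum close to $\nu_a$ and the signal has spectrum close to $\nu_{1-a}$. Let
\[
J=\lceil1/\eps\rceil,\qquad N=2T+2J+1,\qquad\eta=f/20,\qquad D=\lfloor\eta d/8\rfloor .
\]
Fix distinct levels $\lambda_1,\dots,\lambda_N\in[\theta,1]$ that include the $q+1$ points of Lemma~\ref{lem:measures}. The matrix $\Sigma$ has a uniformly random orthonormal eigenbasis and the following eigenvalues:
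\begin{itemize}
\item $\lfloor d/2\rfloor$ i.i.d.\ values $\omega_j$ with law $\frac12\nu_a+(1-\frac12|\nu_a|)\delta_0$;
\item $2D$ values equal to $1$;
\item $T+1$ copies of each level $\lambda_i$, and zeros in the remaining dimensions.
\end{itemize}
Let $u_i$ be one of the eigenvectors of the last group with eigenvalue $\lambda_i$. Draw $e=(e_1,\dots,e_N)$ independently and uniformly from the box $\mathcal B=[\eta/(2N),\eta/N]^N$, and set
\begin{equation}\label{eq:mu}
\mu=\sqrt{\frac{d}{4n}}\;\sum_{i=1}^N\sqrt{\lambda_i\,(\nu_{1-a}\{\lambda_i\}+e_i)}\;u_i .
\end{equation}
Then $\norm\mu^2\le d/n$, and $(\mu,\Sigma)\in\cP(d,\kappa)$ when $d$ and $n/d$ are large.

In world $0$ the slow eigenvalue $\theta$ carries about $d/4$ directions of noise, and one should stop at once. In world $1$ it carries the same energy as signal, and one should train to the end. Yet the rule cannot tell which world it is in.

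\begin{proposition}\label{prop:tv}
As $d\to\infty$ and $n/d\to\infty$, the total variation distance between the two laws of everything seen by an $s$-batch rule with $s\le d^{1-\eps}$ tends to zero, uniformly over such rules.
\end{proposition}

The run depends to first order only on $\nu_0+\nu_1$. The random energies $e_i$ hide the lower-order terms, and the $2D$ unit eigenvalues hide the moments of order above $q$ from the batch gradients.

\section{Early Stopping Criterion}\label{sec:criterion}

Gradient disparity attains the lower bound when it is used as a penalty. Take two disjoint batches of size $m$, chosen independently of the data, with gradients $g_1,g_2$ at $w_0=0$. Let $a_1,a_2$ be their mean squared labels. Given the labels, $g_j/a_j\sim\cN(-\mu,\Sigma/(ma_j))$, so that
\begin{equation}\label{eq:h}
h=\sqrt{\frac{m}{1/a_1+1/a_2}}\;\Big(\frac{g_1}{a_1}-\frac{g_2}{a_2}\Big)\sim\cN(0,\Sigma).
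\end{equation}
For binary labels, $\norm h^2=\frac m2\mathcal D_{1,2}^2$. With $\bar t=\min\{\gamma t,\kappa\}$, consider three rules.

\begin{enumerate}
\item[(a)] \emph{Two batches.} Minimize $L_S(w_t)+\bar t\,\norm h^2/n$ over $t$.
\item[(b)] \emph{$d^{1-\eps}$ batches.} Form $\lfloor d^{1-\eps}/2\rfloor$ independent copies of $h$ from disjoint batches. Use them to estimate $\tr\Sigma^j$ for $1\le j<2/\eps$, as in \cite{KV1}. Minimize $L_S(w_t)$ plus the resulting estimate of $\tr P_t(\Sigma)/n$, where $P_t$ is the explicit polynomial \eqref{eq:P}.
\item[(c)] \emph{One held-out batch.} Remove a batch $S_{\rm val}$ of size $m_{\rm val}$ from $S$, and run gradient descent on the rest $S'$ to obtain iterates $w'_t$. Minimize $L_{S'}(w'_t)+\langle\nabla L_{S_{\rm val}}(0)-\nabla L_{S'}(0),w'_t\rangle$.
\end{enumerate}

\begin{theorem}\label{thm:upper}
Let $\eps\in(0,1)$, $\kappa\ge1$, $T\ge1$ and $\delta>0$. There is $C=C(\eps,\kappa,\gamma,T,\delta)$ such that whenever $d\ge C$, $n\ge Cd$ and $(\mu,\Sigma)\in\cP(d,\kappa)$, each of the following holds with probability at least $1-\delta$:
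\begin{enumerate}
\item[(a)] $\cE(w_\tau)\le7\kappa\,\cE^*+\delta d/n$ for rule (a);
\item[(b)] $\cE(w_\tau)\le66\max\{1,\eps^2\kappa\}\,\cE^*+\delta d/n$ for rule (b);
\item[(c)] $\cE(w'_\tau)\le(1+\delta)\,\cE^*+\delta d/n$ for rule (c), provided $Cn/d\le m_{\rm val}\le n/C$.
\end{enumerate}
\end{theorem}

The linearization in \cite{FT} identifies $\gamma\mathcal D_{1,2}^2$ with the sum of the generalization penalties of one step. For binary labels, rule (a) therefore charges this penalty, scaled by $m/(2n)$, for every step up to time $\kappa$. Part (c) is a routine hold-out argument, included for contrast. Its benchmark $\cE^*$ is still the best iterate of the run on all $n$ samples. The proofs are in Appendix~\ref{app:upper}.

\section{Discussion and Final Remarks}

Theorems~\ref{thm:lower} and~\ref{thm:upper} determine the value of training batch gradients for stopping in this model, up to a universal constant. We close with their scope.

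\textbf{Mini-Batch Updates.} Fix a number $B$ of batches per epoch, with $B$ dividing $n$. In each epoch, split $S$ at random into $B$ equal batches and take one step on each with learning rate $\gamma/B$. Let $\tilde w_t$ be the iterate after $t$ epochs.

\begin{corollary}\label{cor:sgd}
Fix $B$, $\zeta>0$, $\eps\in(0,1)$, $\kappa\ge20/\eps^2$ and $t_0\ge\kappa\ln\kappa$, and let $T=\lceil t_0/\gamma\rceil$. Suppose that the inputs of the rule are computed at points that an adversary may place anywhere within distance $\zeta\sqrt{d/n}$ of the $\tilde w_t$. If $\gamma$ is small enough, then Theorem~\ref{thm:lower} holds with $\tilde w_t$ in place of $w_t$, and with $C$ also depending on $B$ and $\zeta$.
\end{corollary}

A rule can thus escape the bound in this regime only by exploiting the small fluctuations that the batches cause in the iterates. We prove nothing about rules that do so.

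\textbf{Worst Case.} The hard instances have a weak signal, $\norm\mu^2\le d/n$, and the rank of $\Sigma$ differs between the two worlds. The bound does not contradict the experiments of \cite{FT}. It shows that their success depends on favorable properties of the data or of the training algorithm.

\textbf{Other Optimizers and Losses.} The proof of Proposition~\ref{prop:tv} reveals to the rule the whole Krylov space in which the iterates lie, so it applies equally to full-batch momentum methods. The cross-entropy loss, and a condition number that grows with $d$, remain open.

\appendix

\section{Organization of the Appendix}

Appendix~\ref{app:add} recalls three known facts and computes the test loss along the run. Appendix~\ref{app:lower} proves Lemma~\ref{lem:measures}, Proposition~\ref{prop:tv} and Theorem~\ref{thm:lower}. Appendices~\ref{app:upper} and~\ref{app:sgd} prove Theorem~\ref{thm:upper} and Corollary~\ref{cor:sgd}.

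All limits are taken along an arbitrary sequence with $d\to\infty$ and $n/d\to\infty$, while $\eps,\kappa,\gamma,T$ stay fixed. Since the sequence is arbitrary, the statements with a constant $C$ follow. From now on $y\in\mathbb R^n$ is the vector of labels, and $X=y\mu^\top+G\Sigma^{1/2}$ is the input matrix, where $G$ is an $n\times d$ standard Gaussian matrix. The Wishart law $\cW_s(D)$ is the law of $\sum_{j\le D}g_jg_j^\top$ for independent $g_j\sim\cN(0,I_s)$.

\section{Additional Results}\label{app:add}

\begin{fact}[\cite{DS}]\label{fact:op}
If $d/n\to0$, then $\norm{G^\top G/n-I}\to0$ in probability.
\end{fact}

\begin{fact}[Gaussian conditioning, see \cite{BM}]\label{fact:cond}
Suppose that products $G^\top c$ and $Gv$ are revealed one at a time, each vector $c$ or $v$ being a function of earlier answers and of data independent of $G$. Let $P$ and $P'$ project onto the orthogonal complements of the spans of the $c$'s and of the $v$'s. Given the answers, $PGP'$ has the law of $PG'P'$, where $G'$ is an independent copy of $G$.
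\end{fact}

\begin{fact}[{\cite[Theorem 1]{KV1}}]\label{fact:kv}
For each $j\ge1$ there is an estimator of $\tr\Sigma^j$ from $k$ i.i.d.\ $\cN(0,\Sigma)$ vectors in $\mathbb R^d$ whose relative error is, with probability at least $1-\delta$, at most
$C_j\delta^{-1/2}\max\{d^{j/2-1}k^{-j/2},\,d^{1/4-1/(2j)}k^{-1/2},\,k^{-1/2}\}$.
\end{fact}

Let $\varphi_t(\lambda)=1-(1-\gamma\lambda)^t$, $A=\Sigma+\mu\mu^\top$ and $\varrho=\norm\mu^2+d/n$.

\begin{lemma}\label{lem:risk}
Uniformly over $\cP(d,\kappa)$ and $t\le T$, we have $\norm{w_t}^2=O_P(\varrho)$ and
\begin{align}
\cE(w_t)&=\tfrac12\mu^\top A^+(I-\gamma A)^{2t}\mu+\tfrac1{2n}\tr\varphi_t(\Sigma)^2+o_P(\varrho),\label{eq:risk}\\
L(w_t)-L(0)&=L_S(w_t)-L_S(0)+\langle\nabla L(0)-\nabla L_S(0),w_t\rangle+o_P(\varrho)\label{eq:gap1}\\
&=L_S(w_t)-L_S(0)+\tfrac1n\tr\varphi_t(\Sigma)+o_P(\varrho).\label{eq:gap2}
\end{align}
Moreover, $\varrho=O_P(\cE^*+d/n)$.
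\end{lemma}

\begin{proof}
Let $H=X^\top X/n$ and $b=X^\top y/n$, and let $\psi_t(\lambda)=\varphi_t(\lambda)/\lambda$, which is a polynomial. Then $w_t=\psi_t(H)b$. We have $b=(\norm y^2/n)\mu+b'$, where $b'\sim\cN(0,\norm y^2\Sigma/n^2)$ given $y$. Fact~\ref{fact:op} gives $\norm{H-A}=o_P(1)$, and hence
\[
w_t=\psi_t(A)(\mu+b')+o_P(\sqrt\varrho).
\]
For a deterministic matrix $M$ of bounded norm,
\[
b'^\top Mb'=\tr(M\Sigma)/n+o_P(d/n),\qquad\mu^\top Mb'=O_P(\norm\mu/\sqrt n)=o_P(\varrho).
\]
Since $A-\Sigma$ has rank at most one, replacing $A$ by $\Sigma$ in the trace of a fixed polynomial changes it by $O(1)$. Now \eqref{eq:risk} follows from $\cE(w)=\frac12(w-A^+\mu)^\top A(w-A^+\mu)$ and $\norm{A^+}\le\kappa$. Equations \eqref{eq:gap1} and \eqref{eq:gap2} follow from the identity
\[
L(w)-L(0)-L_S(w)+L_S(0)=\langle b-\mu,w\rangle+\tfrac12w^\top(A-H)w .
\]
Finally, $\norm A\le2$ and $\gamma\le1/4$, so the first term of \eqref{eq:risk} is at least $4^{-T-1}\norm\mu^2$. This gives the last claim.
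\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{The Two Measures}

\begin{proof}[Proof of Lemma~\ref{lem:measures}]
Let $c_i=\sin^2(i\pi/(2q))$ for $0\le i\le q$. Then $c_0=0<\theta<q^{-2}\le c_1$ and $c_q=1$. The Lagrange weights $\ell_i=\prod_{j\ne i}(\theta-c_j)/(c_i-c_j)$ satisfy
\begin{equation}\label{eq:lagrange}
P(\theta)=\sum_{i=0}^q\ell_iP(c_i)\qquad\text{whenever }\deg P\le q .
\end{equation}
Here $0<\ell_0<1$, and $\ell_i$ has sign $(-1)^{i-1}$ for $i\ge1$. Define
\[
\nu_0=\delta_\theta+\sum_{i\ge2\text{ even}}|\ell_i|\,\delta_{c_i},\qquad\nu_1=\sum_{i\text{ odd}}\ell_i\,\delta_{c_i}.
\]
Taking $P(\lambda)=\lambda^j$ in \eqref{eq:lagrange} shows that the moments of orders $1$ to $q$ agree. The function $\sin^2(q\arcsin\sqrt\lambda)$ is a polynomial of degree $q$, equal to $1$ at the odd nodes and to $0$ at the even ones. Hence $|\nu_1|=\sin^2(q\arcsin\sqrt\theta)\le q^2\theta=f$. Taking $P=1$ gives $|\nu_0|=\ell_0+|\nu_1|\le2$.
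\end{proof}

\subsection{Three Bounds in Total Variation}

The first lemma will hide the lower-order terms of the run.

\begin{lemma}\label{lem:smooth}
Let $e$ be uniform on a closed box $\mathcal B$, and let $F$ be a smooth diffeomorphism from a neighborhood of $\mathcal B$ onto an open set. If $F_n\to F$ in $C^1(\mathcal B)$, then $\TV(F_n(e),F(e))\to0$.
\end{lemma}

\begin{proof}
The maps $F^{-1}\circ F_n$ tend to the identity in $C^1(\mathcal B)$. As $\mathcal B$ is convex, they are eventually injective. So $F^{-1}(F_n(e))$ has density $(1+o(1))/\operatorname{vol}\mathcal B$, uniformly on its range, and it lies in $\mathcal B$ with probability $1-o(1)$. Its law therefore tends to that of $e$ in total variation.
\end{proof}

The second lemma is a moment-matching bound for one eigenvalue.

\begin{lemma}\label{lem:moments}
Let $q\ge0$ and $D\ge2s+2$. Let $W\sim\cW_s(D)$, $g\sim\cN(0,I_s)$ and $\omega,\omega'\in[0,1]$ be independent. If $\omega$ and $\omega'$ have the same moments up to order $q$, then
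\[
\TV(W+\omega gg^\top,\,W+\omega'gg^\top)\le C_q\,(s/D)^{(q+1)/2}.
\]
\end{lemma}

\begin{proof}
Put $\sigma=1-\omega$ and $\sigma'=1-\omega'$. We may assume $\sigma,\sigma'<1$: otherwise multiply both by $c<1$, which keeps their moments matched, and let $c\uparrow1$, using the lower semicontinuity of total variation.

For $u$ uniform on the unit sphere of $\mathbb R^{D+1}$, let $Y$ have $s$ i.i.d.\ rows $\cN(0,I-\sigma uu^\top)$. Then $YY^\top$ has the law of $W+\omega gg^\top$. Let $\Lambda_\sigma$ be the density of $Y$, averaged over $u$, with respect to the standard Gaussian law. For fixed $\sigma,\sigma'$, a Gaussian integral gives
\[
\mathbb E[\Lambda_\sigma\Lambda_{\sigma'}]=\mathbb E_{u,u'}\big(1-\sigma\sigma'\langle u,u'\rangle^2\big)^{-s/2}=\sum_{j\ge0}\frac{(1/2)_j}{j!}\,p_j\,(\sigma\sigma')^j,\qquad p_j=\frac{(s/2)_j}{((D+1)/2)_j},
\]
where $(\cdot)_j$ is the rising factorial and we used $\langle u,u'\rangle^2\sim\mathrm{Beta}(\frac12,\frac D2)$. The squared $L^2$ distance between the two mixture densities is therefore
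\[
\sum_{j\ge0}\frac{(1/2)_j}{j!}\,p_j\,(\mathbb E\sigma^j-\mathbb E\sigma'^j)^2\le\sum_{j>q}p_j\le\frac{D+2q+1}{D-s-1}\,p_{q+1}=O\big((s/D)^{q+1}\big).
\]
The second inequality follows by summing $(D-s-1)p_j=(D+2j-1)p_j-(D+2j+1)p_{j+1}$. Total variation is at most the $L^2$ distance.
\end{proof}

The third lemma will control the correlation between the batch gradients and the run. The rule knows one direction $v$ in which the batch gradients have noise, and it can use this direction to probe the covariance. We show that the probe dies out after $J$ steps.

\begin{lemma}\label{lem:marked}
Fix $r$, and let $s\to\infty$ with $s=O(D^{1-\eps})$. Let $\Gamma$ be a symmetric $r\times r$ matrix with eigenvalues in $[1/\kappa,1]$, and let $v$ be a unit vector. Let $Y$ have $s$ i.i.d.\ rows $\cN(0,\Gamma)$, and let $W\sim\cW_s(D)$ be independent of $Y$. If $(\tilde\Gamma,\tilde v)$ is another such pair and $v^\top\Gamma^iv=\tilde v^\top\tilde\Gamma^i\tilde v$ for $1\le i\le2J$, then the two laws of $(Yv,\,YY^\top+W)$ are at total variation distance $o(1)$, uniformly over the pairs.
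\end{lemma}

\begin{proof}
Absorb $W$ by appending $D$ standard Gaussian columns to $Y$. The rows now have covariance $I-\Delta$, where $\Delta$ has rank at most $r$ and $0\preceq\Delta\preceq(1-1/\kappa)I$. We observe $(Yv,YY^\top)$. Call $(\Delta,v)$ the \emph{state}, and let $m_i=v^\top\Delta^iv$. Initially $m_i=\tilde m_i$ for $i\le2J$.

\emph{One step.} Let $\Pi=I-vv^\top$, $c=1-m_1\ge1/\kappa$, $\rho=-\Pi\Delta v/c$, and $\Delta'=\Pi\Delta\Pi+c\rho\rho^\top$ on $v^\perp$. Regressing on $Yv\sim\cN(0,cI_s)$ gives $Y\Pi=(Yv)\rho^\top+Y'$, where $Y'$ is independent of $Yv$ and has i.i.d.\ rows $\cN(0,I-\Delta')$ in $v^\perp$. The matrix $I-\Delta'$ is a Schur complement of $I-\Delta$, so its eigenvalues lie in $[1/\kappa,1]$. Both $\rho$ and the range of $\Delta'$ lie in an $r$-dimensional subspace $Z\subset v^\perp$. Put
\[
\alpha=\norm{Yv},\qquad\xi=Y'^\top Yv/\alpha,\qquad\beta=\norm{\alpha\rho+\xi},\qquad v'=(\alpha\rho+\xi)/\beta .
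\]
Then $\xi\sim\cN(0,I-\Delta')$ is independent of $Yv$. In an orthonormal basis of $\mathbb R^s$ that depends only on $Yv$ and starts with $Yv/\alpha$,
\[
YY^\top=\begin{pmatrix}\alpha^2+\beta^2&\beta(Y''v')^\top\\\beta Y''v'&Y''Y''^\top\end{pmatrix},
\]
where $Y''$ has $s-1$ i.i.d.\ rows $\cN(0,I-\Delta')$ and is independent of $(Yv,\xi)$. The observation is thus a fixed function of the \emph{output} $(Yv,\beta)$ and of an observation of the same type, with state $(\Delta',v')$ and one row fewer. Expanding $\Pi$ and $\rho$ shows that
\begin{equation}\label{eq:poly}
\rho^\top\Delta'^i\rho\text{ is a polynomial in }1/c,\,m_1,\dots,m_{i+2}\qquad(i\ge0).
\end{equation}

\emph{Coupling.} We couple $J$ steps of the two processes so that, after $j$ steps, all outputs agree with probability $1-o(1)$ and
\begin{equation}\label{eq:inv}
|m_i-\tilde m_i|=O_P(\sqrt s/D)\quad(i\le2(J-j)),\qquad\norm{\Delta v},\,\norm{\tilde\Delta\tilde v}=O_P\big((s/D)^{j/2}+D^{-1/2}\big).
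\end{equation}
This holds for $j=0$. Assume it for some $j<J$. The two laws of $Yv$ are at distance $O(\sqrt s\,|c-\tilde c|)=o_P(1)$, so we can make these vectors agree. Note that $\alpha^2=O_P(s)$.

Let $\xi_Z$ be the projection of $\xi$ on $Z$, so that $\norm{\xi_Z}=O_P(1)$. Then $\beta^2=\norm{\alpha\rho+\xi_Z}^2+\chi^2$, where $\chi^2$ is an independent chi-square variable with $D-j-1$ degrees of freedom. By \eqref{eq:poly} and \eqref{eq:inv}, the first term differs between the two processes by
\[
\alpha^2\,O_P(\sqrt s/D)+O_P(\sqrt s)=O_P(\sqrt s)=o_P(\sqrt D).
\]
A shift of size $o(\sqrt D)$ moves the law of $\chi^2$ by $o(1)$ in total variation. So we can also make $\beta=\tilde\beta$, and $\beta^2\ge D/2$, with probability $1-o(1)$. For $i\ge1$ the new state satisfies
\[
m'_i=\frac{\alpha^2\rho^\top\Delta'^i\rho+O_P(\sqrt s)}{\beta^2},\qquad\norm{\Delta'v'}\le\frac{\alpha\kappa\norm{\Delta v}+\norm{\xi_Z}}{\beta}.
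\]
Together with \eqref{eq:poly}, this gives \eqref{eq:inv} for $j+1$.

\emph{The last state.} After $J$ steps, $s\norm{\Delta v}^2=O_P(s(s/D)^J+s/D)=o_P(1)$, because $\eps J\ge1$. Replacing $\Delta$ by $\Pi\Delta\Pi$ changes the law of the remaining rows by a Kullback--Leibler divergence $O(s\norm{\Delta-\Pi\Delta\Pi}_F^2)=O(s\norm{\Delta v}^2)=o_P(1)$. After this replacement, $Yv$ is standard Gaussian and independent of $Y\Pi$. The Gram matrix of $Y\Pi$ is a Wishart matrix with $D-J-1$ degrees of freedom plus $r$ independent terms $\omega gg^\top$ with $\omega\in[0,1]$. By Lemma~\ref{lem:moments} with $q=0$, each $\omega$ can be replaced by $1$ at a cost $O(\sqrt{s/D})$. The remaining observation is therefore close, in both processes, to the one with $\Delta=0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:tv}}

We may take $s=\lfloor d^{1-\eps}\rfloor$.

\paragraph{Step 1: a more informative view.}
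Let $\bar y=y/\norm y$, and define
\[
X_\perp=(I-\bar y\bar y^\top)X,\qquad\widehat H=X_\perp^\top X_\perp/n,\qquad z=2X^\top\bar y/\sqrt d,\qquad z_j=\widehat H^jz .
\]
Then $X=\frac{\sqrt d}2\bar yz^\top+X_\perp$ and $X^\top X/n=\widehat H+\frac d{4n}zz^\top$. Hence the iterates, full gradients and predictions up to time $T$ are fixed functions of
\begin{equation}\label{eq:view}
y,\qquad z_0,\dots,z_T,\qquad X_\perp z_0,\dots,X_\perp z_{T-1}.
\end{equation}
We give the rule all of \eqref{eq:view}. The \emph{history} $\mathcal H$ consists of \eqref{eq:view} together with the hidden parameters.

Let $U=\operatorname{span}(y,X_\perp z_0,\dots,X_\perp z_{T-1})$ and $V=[z_0,\dots,z_{T-1}]$. A batch gradient has the form $X^\top c$ for a vector $c$ known to the rule, and $X^\top c$ is already known for $c\in U$. We may therefore let the rule query $X^\top c$ for any $s$ adaptively chosen orthonormal vectors $c\in U^\perp$.

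The history reveals $G^\top c$ for $c\in U$, and $G\Sigma^{1/2}V$, in the manner of Fact~\ref{fact:cond}. Moreover, the columns of $G\Sigma^{1/2}V$ lie in $U$. So, given $\mathcal H$, the rows of $X$ in an orthonormal basis of $U^\perp$ are i.i.d.\ $\cN(0,\Sigma')$, with
\[
\Sigma'=\Sigma-\Sigma V(V^\top\Sigma V)^{-1}V^\top\Sigma .
\]
(Step 2 shows that $V^\top\Sigma V$ is invertible with probability $1-o(1)$.) Whatever the queries are, the answers form a matrix $Y$ with $s$ i.i.d.\ rows $\cN(0,\Sigma')$ given $\mathcal H$. It suffices to compare the two laws of \eqref{eq:view} and $Y$.

In both worlds this law is invariant under rotations of $\mathbb R^d$, because the eigenbasis is uniform. Given $y$, it is also invariant under the rotations of $\mathbb R^n$ that fix $y$. It can therefore be generated, by the same procedure in both worlds, from $y$ and the inner products between the vectors. Since $YV=0$, it suffices to compare the laws of
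\begin{equation}\label{eq:suff}
y,\qquad(z^\top\widehat H^jz)_{0\le j\le2T},\qquad Yz_T,\qquad YY^\top .
\end{equation}

\paragraph{Step 2: the run carries no information.}
We add $2J$ hidden quantities to the observed ones, and set
\[
\cM=\Big((z^\top\widehat H^jz)_{0\le j\le2T},\;(z_T^\top\Sigma'^iz_T)_{1\le i\le2J}\Big)\in\mathbb R^N .
\]
Condition on $y$, $G$, the eigenvalues $\omega=(\omega_j)$ and the eigenbasis. Then $\Sigma$ and $\widehat H$ are fixed, and $\cM=F_n(e)$ is a function of $e\in\mathcal B$. By \eqref{eq:mu},
\[
z=\frac{\norm y}{\sqrt n}\sum_i\sqrt{\lambda_i(\nu_{1-a}\{\lambda_i\}+e_i)}\;u_i+\frac2{\sqrt d}\,\xi_0,\qquad\xi_0=\Sigma^{1/2}G^\top\bar y\sim\cN(0,\Sigma).
\]
The vector $z$ and its derivatives in $e$ are $O_P(1)$ uniformly on $\mathcal B$. By the law of large numbers, $4\xi_0^\top\Sigma^j\xi_0/d\to\int\lambda^{j+1}d\nu_a+\eta$ in probability, and $\langle u_i,\xi_0\rangle/\sqrt d\to0$. Also $\norm{\widehat H-\Sigma}\to0$ by Fact~\ref{fact:op}. Thus each form $z^\top\widehat H^i\Sigma^j\widehat H^lz$ converges in $C^1(\mathcal B)$, in probability, to $M_{i+j+l}(e)$, where
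\[
M_j(e)=\sum_{i=1}^N\lambda_i^{j+1}e_i+\int\lambda^{j+1}\,d(\nu_0+\nu_1)+\eta .
\]
This limit is the same in both worlds. The $M_j$ are the moments of a measure with $N$ atoms in $(0,1]$. So the limits of $V^\top\Sigma V$ and of the Gram matrix of $z_0,\dots,z_T$ are positive definite, uniformly on $\mathcal B$.

Now expand $\Sigma'^i$ in $z_T^\top\Sigma'^iz_T$. The term made only of factors $\Sigma$ tends to $M_{2T+i}$. Every other term is a product of factors $z_T^\top\Sigma^{l+1}V$ or their transposes with $l\le i-1$, factors $V^\top\Sigma^{l+2}V$ with $l\le i-2$, and factors $(V^\top\Sigma V)^{-1}$. Their limits involve only the $M_j$ with $j<2T+i$. Hence $F_n\to F$ in $C^1(\mathcal B)$, in probability, where
\[
F(e)=(M_0,\dots,M_{2T},\;M_{2T+1}+R_1,\dots,M_{2T+2J}+R_{2J})
\]
and $R_i$ is a smooth function of $M_0,\dots,M_{2T+i-1}$. The map $e\mapsto(M_0,\dots,M_{N-1})$ is affine, and invertible by the Vandermonde determinant. The map from the $M_j$ to $F$ is triangular with unit diagonal. So $F$ is a diffeomorphism near $\mathcal B$, the same in both worlds.

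By Lemma~\ref{lem:smooth}, the conditional law of $\cM$ tends to the law of $F(e)$ in total variation, in probability. In each world, the law of $(y,\omega,\cM)$ is therefore within $o(1)$ of the product of the laws of $y$, $\omega$ and $F(e)$.

\paragraph{Step 3: splitting the answers.}
The nonzero eigenvalues of $\Sigma$ are $\lambda_1,\dots,\lambda_N$, each with multiplicity at least $T+1$. The vectors $z_0,\dots,z_T$ lie in the range of $\Sigma$. In each of these eigenspaces, choose a subspace of dimension $T+1$ that contains the projections of $z_0,\dots,z_T$, and let $E$ be the sum of these subspaces. Then $E$ is invariant under $\Sigma$, and $\Sigma'=\Sigma'|_E\oplus\Sigma|_{E^\perp}$. Apart from zeros, the eigenvalues of $\Sigma|_{E^\perp}$ are exactly the $\omega_j$ and $2D$ ones.

Let $E_0$ be the orthogonal complement in $E$ of the columns of $V$, and let $\Gamma=\Sigma'|_{E_0}$. With probability $1-o(1)$, the space $E_0$ has the fixed dimension $N(T+1)-T$. The matrix $\Gamma$ is a Schur complement of $\Sigma|_E$, so its eigenvalues lie in $[1/\kappa,1]$. Write the projection of $z_T$ on $E_0$ as $c\,v$, with $\norm v=1$ and $c>0$. The number $c$ is determined by the Gram matrix of $z_0,\dots,z_T$. As $\Sigma'V=0$, we have $z_T^\top\Sigma'^iz_T=c^2v^\top\Gamma^iv$. So $c$ and $(v^\top\Gamma^iv)_{i\le2J}$ are functions of $\cM$. Given $\mathcal H$,
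\[
(Yz_T,\,YY^\top)\overset{d}{=}(c\,Y_0v,\;Y_0Y_0^\top+W'+W''),\qquad W''=W+\sum_{j\le d/2}\omega_jg_jg_j^\top .
\]
Here $Y_0$ has $s$ i.i.d.\ rows $\cN(0,\Gamma)$, $W$ and $W'$ have law $\cW_s(D)$, $g_j\sim\cN(0,I_s)$, and all of these are independent.

\paragraph{Step 4: coupling the two worlds.}
The two laws of $\omega_j$ have the same moments up to order $q$. Replace the $\omega_j$ one at a time and apply Lemma~\ref{lem:moments}. The two unconditional laws of $W''$ are then at distance
\[
O\big(d\,(s/D)^{(q+1)/2}\big)=O\big(d^{\,1-\eps(q+1)/2}\big)=o(1),
\]
because $q+1>2/\eps$. The law of $W''$ given $\mathcal H$ depends only on $\omega$. By Step 2, the two laws of $(y,\cM,W'')$ are therefore at distance $o(1)$.

Couple these triples so that they agree with probability $1-o(1)$, and extend the coupling to the histories. Given its history, the pair $(Y_0v,\,Y_0Y_0^\top+W')$ of each world is independent of $W''$. When the two values of $\cM$ agree, Lemma~\ref{lem:marked} applies to these pairs, so they too can be made to agree with probability $1-o(1)$. Then the statistics \eqref{eq:suff} agree. \qed

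\subsection{Conclusion of the Proof}

In both worlds $\norm\mu^2\le d/n$, so $A$ and $A^+$ can be replaced by $\Sigma$ and $\Sigma^+$ in \eqref{eq:risk} at a cost $o(d/n)$. With \eqref{eq:mu} and the law of large numbers for the $\omega_j$, we get in world $a$
\[
\frac{8n}d\,\cE(w_t)=\mathcal R_a(t)+\eta_t+o_P(1),\qquad\mathcal R_a(t)=\int(1-\varphi_t)^2\,d\nu_{1-a}+\int\varphi_t^2\,d\nu_a ,
\]
where $\eta_t=\sum_ie_i(1-\varphi_t(\lambda_i))^2+\eta\,\varphi_t(1)^2$ lies in $[0,f/10]$. By Lemma~\ref{lem:measures} and $\gamma T\ge\kappa\ln\kappa$,
\[
\mathcal R_0(0)\le f,\qquad\mathcal R_1(T)\le2e^{-2\gamma T/\kappa}+f\le2\kappa^{-2}+f\le\tfrac{41}{40}f .
\]
Since $f\le4/(\eps^2\kappa)$, it follows that in both worlds
\begin{equation}\label{eq:oracle}
\frac{\eps^2\kappa}{20}\,\cE^*\le\Big(\frac9{320}+o_P(1)\Big)\frac dn .
\end{equation}

On the other hand, $\mathcal R_0(t)\ge\varphi_t(\theta)^2$ and $\mathcal R_1(t)\ge(1-\varphi_t(\theta))^2$ for every $t$. By Proposition~\ref{prop:tv},
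\[
\mathbb P_0\big(\varphi_\tau(\theta)\ge\tfrac12\big)+\mathbb P_1\big(\varphi_\tau(\theta)<\tfrac12\big)\ge1-o(1).
\]
So in one of the two worlds, with probability at least $\frac12-o(1)$,
\begin{equation}\label{eq:rule}
\cE(w_\tau)\ge\Big(\frac1{32}-o(1)\Big)\frac dn .
\end{equation}
As $\frac9{320}<\frac1{33}<\frac1{32}$, the event \eqref{eq:lower} has probability at least $\frac12-o(1)$ in that world. The same then holds for at least one pair $(\mu,\Sigma)$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

By \eqref{eq:gap2}, the ideal penalty is $\tr\varphi_t(\Sigma)/n$. We replace $\varphi_t$ by a polynomial majorant of low degree, whose error is controlled by the variance term of \eqref{eq:risk}.

For $\lambda=\sin^2\alpha$ and an integer $r\ge1$, the Fej\'er kernel
\[
K_r(\lambda)=\frac{\sin^2(r\alpha)}{r^2\sin^2\alpha}=\frac1{r^2}\sum_{i,j=1}^r\cos(2(i-j)\alpha)
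\]
is a polynomial of degree $r-1$ in $\lambda$. It satisfies $0\le K_r\le1$ and $\lambda K_r\le r^{-2}$. Since $1-\cos(2l\alpha)\le2l^2\lambda$, it also satisfies $1-K_r\le r^2\lambda/3$. Let
\[
Q_r(\lambda)=\lambda\big(1-(1-K_r)^2\big)+r^{-2}(1-K_r)^2 .
\]
This polynomial has degree at most $2r-1$, vanishes at $0$, and equals $\lambda$ when $r=1$. On $[0,1]$ it is a convex combination of $\lambda$ and $r^{-2}$, and
\begin{equation}\label{eq:Q}
\min\{\lambda,r^{-2}\}\le Q_r(\lambda)\le\min\{\lambda+r^2\lambda^2/9,\;3r^{-2}\}.
\end{equation}
Let $r_0=1$ for rule (a) and $r_0=\lfloor1/\eps\rfloor$ for rule (b), and define
\begin{equation}\label{eq:P}
P_t=\bar t\,Q_r,\qquad r=\min\big\{r_0,\max\{1,\lfloor\sqrt{\bar t}\rfloor\}\big\}.
\end{equation}
For rule (a) this is $P_t(\lambda)=\bar t\lambda$.

\begin{lemma}\label{lem:major}
On $\{0\}\cup[1/\kappa,1]$ we have $0\le P_t-\varphi_t\le M\varphi_t^2$, with $M=\frac{64}{25}\kappa$ for rule (a) and $M=32\max\{1,\eps^2\kappa\}$ for rule (b).
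\end{lemma}

\begin{proof}
All terms vanish at $0$. For $\lambda\in[1/\kappa,1]$,
\[
\tfrac58\min\{1,\bar t\lambda\}\le1-e^{-\bar t\lambda}\le\varphi_t(\lambda)\le\min\{1,\bar t\lambda\}.
\]
Either $r=1$ and $P_t=\bar t\lambda$, or $r^2\le\bar t$. In both cases \eqref{eq:Q} gives
\[
\min\{1,\bar t\lambda\}\le P_t\le\bar t\lambda+(\bar t\lambda)^2/9 .
\]
In particular $P_t\ge\varphi_t$. If $\bar t\lambda\le1$, then $P_t-\varphi_t\le(\frac19+\frac12)(\bar t\lambda)^2\le\frac{64}{25}\varphi_t^2$. If $\bar t\lambda>1$, then $\varphi_t^2\ge\frac{25}{64}$. In that case $P_t\le\kappa$ for rule (a), while for rule (b)
\[
P_t\le3\bar t/r^2\le3\max\{4,\kappa/r_0^2\}\le12\max\{1,\eps^2\kappa\},
\]
because $r_0\ge1/(2\eps)$.
\end{proof}

\paragraph{Rules (a) and (b).}
Each rule estimates $\tr P_t(\Sigma)$ with error $o_P(d)$. For rule (a), \eqref{eq:h} gives $\norm h^2=\tr\Sigma+O_P(\sqrt d)$. For rule (b), $P_t$ has no constant term and degree at most $2r_0-1<2/\eps$. With $k=\lfloor d^{1-\eps}/2\rfloor$ and $1\le j<2/\eps$, all three terms in Fact~\ref{fact:kv} tend to zero, and $\tr\Sigma^j\le d$.

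By \eqref{eq:gap2}, the criterion that the rule minimizes equals, up to a term that does not depend on $t$,
\[
\cE(w_t)+\tfrac1n\tr(P_t-\varphi_t)(\Sigma)+o_P(\varrho).
\]
By Lemma~\ref{lem:major} and \eqref{eq:risk}, the middle term lies between $0$ and $2M\cE(w_t)+o_P(\varrho)$. Comparing the criterion at $\tau$ and at the best iterate gives
\[
\cE(w_\tau)\le(1+2M)\,\cE^*+o_P(\varrho).
\]
Now $\varrho=O_P(\cE^*+d/n)$ by Lemma~\ref{lem:risk}. Also $1+2M<7\kappa$ for rule (a), and $1+2M\le65\max\{1,\eps^2\kappa\}$ for rule (b). This proves parts (a) and (b).

\paragraph{Rule (c).}
Take a sequence with $m_{\rm val}/n\to0$ and $m_{\rm val}\,d/n\to\infty$. Given $S'$, the variable $\langle\nabla L_{S_{\rm val}}(0)-\nabla L(0),w'_t\rangle$ is centered and has variance at most $4\norm{w'_t}^2/m_{\rm val}$. It is therefore $O_P(\sqrt{\varrho/m_{\rm val}})=o_P(\varrho)$. By \eqref{eq:gap1}, the criterion equals $\cE(w'_t)+o_P(\varrho)$ up to a term that does not depend on $t$. By \eqref{eq:risk}, applied to both runs, $\cE(w'_t)=\cE(w_t)+o_P(\varrho)$. Hence $\cE(w'_\tau)\le\cE^*+o_P(\varrho)$, which proves part (c). \qed

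\section{Beyond Full-Batch Updates}\label{app:sgd}

\begin{proof}[Proof of Corollary~\ref{cor:sgd}]
Consider the two worlds of Section~\ref{sec:example}, in which $\norm\mu^2\le d/n$. There are $BT$ batches, each of size $n/B$. With probability $1-o(1)$, each has a Hessian of norm at most $3$ and a gradient at $0$ of norm at most $R=3\sqrt{Bd/n}$.

On this event all mini-batch and full-batch steps are nonexpansive. Since $\gamma T\le t_0+1$, all iterates have norm at most $(t_0+1)R$, and the batch gradients at these iterates have norm at most $R'=(3t_0+4)R$. The iterate moves by at most $\gamma R'$ within an epoch. So an epoch differs from one full-batch step, started at the same point, by at most $3\gamma^2R'$. Summing over epochs gives
\[
\max_{t\le T}\norm{\tilde w_t-w_t}\le3\gamma(t_0+1)R'=O(\gamma)\sqrt{d/n},
\]
with a constant that depends only on $B$ and $t_0$.

For small $\gamma$, the adversary may therefore present the points $w_t$, and the rule becomes an $s$-batch rule for full-batch gradient descent. The function $\sqrt{\cE}$ is $1$-Lipschitz. So \eqref{eq:oracle} and \eqref{eq:rule} hold for $\tilde w_t$ with their constants changed by an amount that vanishes with $\gamma$. The inequalities $\frac9{320}<\frac1{33}<\frac1{32}$ are strict, and \eqref{eq:lower} follows.
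\end{proof}

\end{document}
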